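\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Consistency of FBSJNN]{Consistency of FBSJNN: Counterexamples and a Short Proof for a Corrected Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
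We revisit the consistency theorem of Ye and Wang for the Forward-Backward Stochastic Jump Neural Network (FBSJNN), a single-network method for Partial Integro-Differential Equations (PIDEs). The theorem is false as stated. Its estimate of the non-local term can fail for every network, and minimizers of its loss can stay a fixed distance from the solution of the heat equation. We therefore prove a corrected theorem, in which the jumps are compensated exactly and the residuals are summed before they are squared. For Lipschitz data, finite jump activity and wide networks, the squared error is of the order of the time step, uniformly on the grid for the solution and in time average for the gradient and non-local terms. The proof rests on a discrete gradient estimate and the Poincar\'e inequality. It uses no path regularity theorem, no ellipticity and no bound on the network weights.
\end{abstract}

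\maketitle

\section{Introduction}

This paper concerns the error analysis of a deep learning method for Partial Integro-Differential Equations (PIDEs). Semi-linear PIDEs are represented by Forward-Backward Stochastic Differential Equations with Jumps (FBSDEJs, see, e.g., \cite{BBP}), so neural networks can be trained for them along simulated paths. Methods of this kind include the Deep BSDE Method (see, e.g., \cite{EHJ,GOP}), Deep Backward Schemes (see, e.g., \cite{HPW,Castro}), and the single-network method of Raissi \cite{Raissi}. Ye and Wang \cite{YW} extended the last of these to jumps under the name FBSJNN. Their main result, \cite[Theorem 3.6]{YW}, recalled in \eqref{eq:claim} below, bounds the error of a minimizer of the loss by a time discretization error and a network approximation error.

Several works point to a difficulty with the underlying one-step loss. Zhang and Cai \cite{ZC} saw its accuracy deteriorate on fine grids. Park and Tu \cite{PT} showed that it contains a Hessian penalty of the same order as the equation's residual. Zhao and Long \cite[Proposition 3.1]{ZL} proved that a smooth solution with non-zero Hessian is not a local minimizer of the limiting loss. Accumulated residuals behave better. They are used for training in \cite{ZC}, and they give the two-sided a posteriori estimates of Bender and Steiner \cite{BS}, extended in \cite{RSZ,FG}. To obtain a rate, these analyses use path regularity of the backward solution \cite{Zhang,BE}. When the gradient is obtained by differentiating the network, further hypotheses appear, such as bounds on the weights \cite{HPW} or a classical solution \cite{GOP}.

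Our aim was a simpler proof of the theorem of Ye and Wang. \emph{That theorem is false, so we do not prove it as stated.} We give two independent counterexamples, and a short self-contained proof of a corrected statement, Theorem \ref{thm:main}. The corrected method still uses a single network. The statement differs from the original in the following ways.
\begin{enumerate}
\item The non-local integral is kept, not replaced by its first-order Taylor expansion. Section \ref{sec:ex1} shows why.
\item The residuals are accumulated in time. Section \ref{sec:ex2} shows that the one-step loss fails even without jumps.
\item The errors of the gradient and non-local terms are integrated in time. For the gradient, Section \ref{sec:ex3} shows that our rate cannot hold uniformly on the grid. For the non-local term we do not settle this question.
\item The time step is small, and the jump coefficient is H\"older continuous in time; see Section \ref{sec:prelim}.
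\end{enumerate}
In return, the factor $N+1$ in front of the approximation error disappears, the latter being measured in the same norm as the error itself. The path regularity estimate quoted in \cite[Lemma 3.3]{YW} is not needed, and is instead a consequence of our proof.

Section \ref{sec:scheme} sets up the original and the corrected scheme. Section \ref{sec:analysis} proves the corrected theorem, and Section \ref{sec:examples} contains the counterexamples.

\section{Forward-backward stochastic jump neural networks}\label{sec:scheme}

We first fix the equations and the time grid, and then define the two losses.

\subsection{PIDEs}
Let $\lambda$ be a L\'evy measure on $E=\R^l\setminus\{0\}$, and write $\hat u(t,x,e)=u(t,x+\beta(t,x,e))-u(t,x)$. On $[0,T]\times\R^d$ the equation is
\[
\partial_tu+\mathcal Lu+f\Big(t,x,u,\sigma^\top\nabla u,\int_E\hat u\,\delta\,d\lambda\Big)=0,\qquad u(T,\cdot)=g,
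\]
where $\nabla$ is the gradient in $x$ and
\[
\mathcal Lu=\tfrac12\mathrm{Tr}(\sigma\sigma^\top\nabla^2u)+b\cdot\nabla u+\int_E(\hat u-\beta\cdot\nabla u)\,d\lambda .
\]
The weight $\delta$ is any element of $L^2(\lambda)$. The setting of \cite{YW} is $\delta\equiv1$ and $\lambda(E)<\infty$: the scheme there sums over the jumps in a time step, and $\lambda(E)$ enters the constants of the proof.

\subsection{FBSDEJs}
Let $W$ be a $d$-dimensional Brownian motion and $\mu$ an independent Poisson measure with intensity $dt\,\lambda(de)$. Let $\tilde\mu$ be the compensated measure and $(\mathcal F_t)$ the augmented filtration of $(W,\mu)$. For fixed $x_0\in\R^d$, the associated system is
\begin{equation}\label{eq:fbsde}
\left\{\begin{aligned}
dX_t&=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t+\int_E\beta(t,X_{t-},e)\,\tilde\mu(dt,de),\\
dY_t&=-f(t,X_t,Y_t,Z_t,I_t)\,dt+Z_t\cdot dW_t+\int_EU_t(e)\,\tilde\mu(dt,de),
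\end{aligned}\right.
\end{equation}
with $X_0=x_0$, $Y_T=g(X_T)$ and $I_t=\int_EU_t\delta\,d\lambda$. Write $|\cdot|_\lambda$ for the norm of $L^2(\lambda)$. Under the assumptions of Section \ref{sec:prelim}, there is by \cite{BBP} a unique adapted solution with
\[
\EE\sup_{t\le T}(|X_t|^2+|Y_t|^2)+\EE\int_0^T(|Z_t|^2+|U_t|_\lambda^2)\,dt<\infty .
\]
If the PIDE has a classical solution $u$ with bounded gradient, It\^o's formula identifies $(Y,Z,U)$ with $(u,\sigma^\top\nabla u,\hat u)$ along $X$.

\subsection{Time discretization of FBSDEJs}
Put $h=\Delta t=T/N$, $t_n=nh$, $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and $\mu_n=\mu((t_n,t_{n+1}],\cdot)$, and let $\tilde\mu_n$ be the compensated version of $\mu_n$. The Euler scheme is $\cX_0=x_0$, $\cX_{n+1}=F_n(\cX_n)$, where
\[
F_n(x)=x+b(t_n,x)h+\sigma(t_n,x)\Delta W_n+\int_E\beta(t_n,x,e)\,\tilde\mu_n(de).
\]
The random map $F_n$ is independent of $\mathcal F_{t_n}$.

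\subsection{The original and the corrected loss}
Fix a non-constant $\kappa\in C^1(\R)$ with $\kappa$ and $\kappa'$ bounded, for instance $\tanh$. A network of width $m$ is a linear combination of $m$ functions, each obtained by applying $\kappa$ to an affine function of $(t,x)$. We identify a network with its parameter $\theta$. Networks belong to the space $\cV$ of functions in $C^1(\R^{1+d})$ that grow at most polynomially together with their first derivatives. For $v\in\cV$, set
\begin{align*}
\cY_n&=v(t_n,\cX_n),&\cZ_n&=(\sigma^\top\nabla v)(t_n,\cX_n),\\
\cU_n(e)&=\hat v(t_n,\cX_n,e),&\cI_n&=\int_E\cU_n\delta\,d\lambda,
\end{align*}
and let $R_N=g(\cX_N)-\cY_N$ be the terminal residual.

In place of $\cI_n$, Ye and Wang use
\[
\widetilde\cI_n=\frac1h\int_E\cU_n\,d\mu_n-\int_E\nabla v(t_n,\cX_n)\cdot\beta(t_n,\cX_n,e)\,\lambda(de).
\]
Their loss is $\cJ/(N+1)$, where
\begin{gather*}
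\cJ(v)=\sum_{n<N}\EE|\widetilde R_n|^2+\EE|R_N|^2,\\
\widetilde R_n=\cY_{n+1}-\cY_n+hf(t_n,\cX_n,\cY_n,\cZ_n,\widetilde\cI_n)-\cZ_n\cdot\Delta W_n-h\widetilde\cI_n .
\end{gather*}
Their theorem asserts that the scheme converges and that, at a minimizer of $\cJ$,
\begin{equation}\label{eq:claim}
\begin{aligned}
\max_n\EE\big(|Y_{t_n}-\cY_n|^2+|Z_{t_n}-\cZ_n|^2&+|I_{t_n}-\widetilde\cI_n|^2\big)\\
&\le K\big(h+\epsilon^Y+\epsilon^Z+\epsilon^I+(N+1)\epsilon^{\cY}\big),
\end{aligned}
\end{equation}
with $K$ independent of $N$. Here $\epsilon^Y=\sum_{n<N}\int_{t_n}^{t_{n+1}}\EE|Y_s-Y_{t_n}|^2ds$. The terms $\epsilon^Z$ and $\epsilon^I$ are the squared $L^2(dt\otimes\mathbb P)$-distances from $Z$ and $I$ to the adapted step processes on the grid. The universal approximation error $\epsilon^\cY$ is the infimum of $\max_n\EE|Y_{t_n}-\cY_n|^2$ over networks of all widths.

The corrected scheme uses the residuals
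\[
R_n=\cY_{n+1}-\cY_n+hf(t_n,\cX_n,\cY_n,\cZ_n,\cI_n)-\cZ_n\cdot\Delta W_n-\int_E\cU_n\,d\tilde\mu_n,\qquad n<N,
\]
and, following \cite{BS}, the loss
\begin{equation}\label{eq:loss}
\cM(v)=\max_{0\le n\le N+1}\EE|S_n|^2,\qquad S_n=\sum_{k<n}R_k .
\end{equation}
We measure the error by
\begin{align*}
\cE(v)={}&\max_{n\le N}\EE|Y_{t_n}-\cY_n|^2\\
&+\sum_{n<N}\int_{t_n}^{t_{n+1}}\EE\big(|Z_s-\cZ_n|^2+|U_s-\cU_n|_\lambda^2+|I_s-\cI_n|^2\big)\,ds .
\end{align*}

\begin{remark}
As in \cite{YW}, expectations and integrals over $E$ are taken to be exact. In practice $\cI_n$ requires a quadrature, which is the cost that the Taylor expansion was meant to avoid.
\end{remark}

\section{Consistency Analysis}\label{sec:analysis}

We now prove that minimizing \eqref{eq:loss} gives a consistent method.

\subsection{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the norm of $L^2(\mathbb P)$, $\EE_n=\EE[\,\cdot\,|\mathcal F_{t_n}]$ and $\jb x=(1+|x|^2)^{1/2}$. Throughout $h\le1$. The constant $K$ may change from line to line, and depends only on the data of \eqref{eq:fbsde}. The assumptions are:
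\begin{enumerate}[label=(A\arabic*)]
\item $b$ and $\sigma$ are Lipschitz in $(t,x)$.
\item $\beta$ is measurable, $|\beta(t,x,e)|\le K(1\wedge|e|)$, and
\[
|\beta(t,x,e)-\beta(t',x',e)|\le K(|t-t'|^{1/2}+|x-x'|)(1\wedge|e|).
\]
\item $f$ is $\frac12$-H\"older in $t$ and Lipschitz in its other arguments, with uniform constants.
\item $\int_E(1\wedge|e|^2)\,\lambda(de)<\infty$.
\item $g$ is Lipschitz and $\delta\in L^2(\lambda)$.
\end{enumerate}
Compared with \cite{YW}, differentiability of the coefficients is dropped and time regularity of $\beta$ is added. Some such regularity is indispensable. Indeed, setting $\beta=0$ at rational multiples of $T$ leaves \eqref{eq:fbsde} unchanged but removes all jumps from either scheme.

We shall use the elementary bounds
\begin{equation}\label{eq:basic}
\EE\max_n|\cX_n|^2\le K,\qquad \EE|X_s-\cX_n|^2\le Kh\quad(0\le s-t_n\le h),\qquad\epsilon^Y\le Kh .
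\end{equation}
To check them, let $\bar X$ be the continuous-time Euler scheme. Doob's inequality, the It\^o isometry and Gronwall's lemma give $\EE\sup_t|\bar X_t|^2\le K$, hence $\EE|\bar X_s-\cX_n|^2\le Kh$. Then $\EE|X_t-\bar X_t|^2\le K\int_0^t(\EE|X_s-\bar X_s|^2+h)\,ds$, and Gronwall's lemma gives the second bound. For the third, \eqref{eq:fbsde} gives $\EE|Y_s-Y_{t_n}|^2\le K\EE\int_{t_n}^{t_{n+1}}(|f|^2+|Z|^2+|U|_\lambda^2)\,dt$; integrate in $s$ and sum over $n$.

Two classical results complete the preparation.

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
Let $r=r(\Delta W_n,\mu_n)$ be square integrable and $C^1$ in its first argument, with gradient $\nabla_Wr$. Let $D_er$ be the change in $r$ when the point $e$ is added to $\mu_n$. Then
\[
\Var r\le h\,\EE|\nabla_Wr|^2+h\int_E\EE|D_er|^2\,\lambda(de).
\]
\end{lemma}

This combines the Gaussian inequality \cite[Theorem 3.20]{BLM} and the Poisson inequality \cite[Theorem 18.7]{LP}, since $\Var r\le\EE\Var(r|\mu_n)+\EE\Var(r|\Delta W_n)$ by independence.

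\begin{lemma}[Universal approximation]\label{lem:uat}
For fixed $N$, networks are dense in $\cV$ for the seminorm whose square is $\sum_{n\le N}\EE(|\cY_n|^2+|\cZ_n|^2+|\cU_n|_\lambda^2)$.
\end{lemma}

\begin{proof}
By \cite[Theorem 4]{Hornik}, for our $\kappa$ and any finite measure $\nu$ on $\R^{1+d}$, a $C^1$ function that lies in $L^2(\nu)$ together with its first derivatives can be approximated by networks in $L^2(\nu)$, together with those derivatives. Define $\nu$ by
\[
\int\psi\,d\nu=\sum_{n\le N}\EE\Big[\jb{\cX_n}^2\psi(t_n,\cX_n)+\int_E\int_0^1\psi(t_n,\cX_n+\tau\beta)(1\wedge|e|^2)\,d\tau\,\lambda(de)\Big],
\]
with $\beta=\beta(t_n,\cX_n,e)$. The jumps are bounded, so $\cX_n$ and $\nu$ have moments of all orders. Since $\cU_n(e)=\int_0^1\beta\cdot\nabla v(t_n,\cX_n+\tau\beta)\,d\tau$, the squared seminorm of $v$ is at most $K\int(|v|^2+|\nabla v|^2)\,d\nu$.
\end{proof}

\subsection{Consistency of the corrected FBSJNN}
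The rate is expressed through
\[
\rho(h)=h+\int_E(h\wedge|e|^2)\,\lambda(de).
\]
It tends to $0$ with $h$ by (A4). In the setting of \cite{YW} it is at most $(1+\lambda(E))h$.

\begin{theorem}[Consistency of the corrected FBSJNN]\label{thm:main}
Assume \textnormal{(A1)--(A5)}. There are $K,h_0>0$, depending only on the data, such that the following holds for $h\le h_0$. If $\Theta$ is any set of networks and $\theta^*\in\Theta$ satisfies $\cM(\theta^*)\le\inf_\Theta\cM+h$, then
\begin{equation}\label{eq:quasi}
\cE(\theta^*)\le K\Big(h+\inf_{\theta\in\Theta}\cE(\theta)\Big).
\end{equation}
Moreover, there is $m_0(N)$ such that, if $\Theta$ consists of all networks of a given width $m\ge m_0(N)$, then
\begin{equation}\label{eq:rate}
\cE(\theta^*)\le K\rho(h).
\end{equation}
\end{theorem}

\begin{proof}
Step 1 shows that loss and error are equivalent up to $O(h)$. It then suffices to find one function with small loss. Step 2 constructs it, Step 3 estimates one of its residuals, and Step 4 sums these estimates.

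\medskip
{\bf Step 1:} We show that every $v\in\cV$ satisfies
\begin{equation}\label{eq:equiv}
\cE(v)\le K(h+\cM(v)),\qquad\cM(v)\le K(h+\cE(v)).
\end{equation}
Put $\chi_n=Y_{t_n}-\cY_n+S_n$. By \eqref{eq:fbsde} and the definition of $R_n$,
\begin{equation}\label{eq:chi}
\chi_n+M_n=\chi_{n+1}+B_n,\qquad \chi_N=g(X_T)-g(\cX_N)+S_{N+1},
\end{equation}
where, with time integrals over $(t_n,t_{n+1}]$,
\begin{align*}
M_n&=\int(Z_s-\cZ_n)\cdot dW_s+\int\!\!\int_E(U_s-\cU_n)\,\tilde\mu(ds,de),\\
B_n&=\int\big(f(s,X_s,Y_s,Z_s,I_s)-f(t_n,\cX_n,\cY_n,\cZ_n,\cI_n)\big)\,ds .
\end{align*}
We have $\|M_n\|^2=\int\EE(|Z_s-\cZ_n|^2+|U_s-\cU_n|_\lambda^2)\,ds$ and $|I_s-\cI_n|\le|\delta|_\lambda|U_s-\cU_n|_\lambda$. So (A3) and \eqref{eq:basic} give a constant $K_0\ge1$ and numbers $\alpha_n\ge0$ with $\sum_n\alpha_n\le Kh$, all independent of $v$, such that
\begin{equation}\label{eq:B}
\|B_n\|^2\le K_0h\big(h\|Y_{t_n}-\cY_n\|^2+\|M_n\|^2+\alpha_n\big).
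\end{equation}
Let $\gamma=4K_0$ and $h\le h_0:=1/\gamma$. Since $\chi_n$ is orthogonal to $M_n$, Young's inequality yields
\begin{align*}
\|\chi_n\|^2+\|M_n\|^2&\le(1+\gamma h)\|\chi_{n+1}\|^2+\big(1+\tfrac1{\gamma h}\big)\|B_n\|^2\\
&\le(1+\gamma h)\|\chi_{n+1}\|^2+h\|\chi_n\|^2+h\cM(v)+\tfrac12\|M_n\|^2+\tfrac12\alpha_n .
\end{align*}
As $\|\chi_N\|^2\le K(h+\cM(v))$, the discrete Gronwall lemma gives the same bound for $\max_n\|\chi_n\|^2$. Summing over $n$ then gives it for $\sum_n\|M_n\|^2$. This proves the first half of \eqref{eq:equiv}.

Conversely, $\chi_n=Y_0-\cY_0+\sum_{k<n}(M_k-B_k)$. Orthogonality of the $M_k$ and \eqref{eq:B} give $\|\chi_n\|^2\le K(h+\cE(v))$. The same bound follows for $\|S_n\|^2$, $n\le N$, from the definition of $\chi_n$, and for $\|S_{N+1}\|^2$ from \eqref{eq:chi}. This proves \eqref{eq:equiv}, and \eqref{eq:quasi} follows at once.

\medskip
{\bf Step 2:} We define functions $v_N,\dots,v_0$ on $\R^d$ with bounded first and second derivatives. No constant $K$ will depend on the bounds for the second derivatives. Let $v_N$ be a mollification of $g$ with $|v_N-g|\le h^2$. Given $v_{n+1}$, write $F=F_n$ and put
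\begin{gather*}
\xi(x)=v_{n+1}(F(x)),\qquad\Gamma=\Big(\Delta W_n,\int_E\delta\,d\tilde\mu_n\Big),\\
w(x)=\EE\xi(x)+hf\big(t_n,x,\EE\xi(x),h^{-1}\EE[\xi(x)\Gamma]\big),
\end{gather*}
where the last two arguments of $f$ are grouped into one vector. Note that $\EE\Gamma=0$ and $\|\Gamma\|\le K\sqrt h$. The function $v_n$ will be a mollification of $w$. Set
\[
L=\sup|\nabla v_{n+1}|,\qquad P=\nabla v_{n+1}(F(x)),\qquad p=\EE P,\qquad q_n=\|P-p\| .
\]
Then $w,p,q_n$ are Lipschitz functions of $x$, and $|p|^2+q_n^2=\EE|P|^2\le L^2$.

For $a\in\R^d$, the vector $V=F(x+a)-F(x)-a$ satisfies
\[
|\EE V|\le Kh|a|,\qquad\|V\|\le K\sqrt h\,|a|,\qquad\EE|V|^4\le K|a|^4,
\]
by (A1), (A2) and (A4). Taylor's formula therefore gives, in $L^2(\mathbb P)$,
\[
\xi(x+a)-\xi(x)=p\cdot a+\eta+O(|a|^2),\qquad\eta=(P-p)\cdot a+P\cdot V .
\]
Since $\EE\eta=p\cdot\EE V+\EE[(P-p)\cdot V]$, both $|\EE\eta|$ and $\sqrt h\,\|\eta\|$ are at most $K|a|(hL+\sqrt h\,q_n)$. The constant $p\cdot a$ is orthogonal to $\Gamma$, so
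\[
|w(x+a)-w(x)-p\cdot a|\le K\big(|\EE\eta|+h(1+L)|a|+\sqrt h\,\|\eta\|\big)+O(|a|^2).
\]
Thus $|\nabla w-p|\le K(h(1+L)+\sqrt h\,q_n)$ wherever $w$ is differentiable, which is almost everywhere. Because $w,p,q_n$ are Lipschitz, mollifying $w$ with a small enough radius produces $v_n$ such that, at every point,
\begin{equation}\label{eq:grad}
|v_n-w|\le h^2,\qquad|\nabla v_n-p|\le K\big(h(1+L)+\sqrt h\,q_n\big).
\end{equation}
By Young's inequality and $|p|,q_n\le L$, this implies $|\nabla v_n|^2\le|p|^2+\frac12q_n^2+Kh(1+L^2)$. We have arrived at the key inequality
\begin{equation}\label{eq:key}
|\nabla v_n(x)|^2+\tfrac12q_n(x)^2\le\EE|\nabla v_{n+1}(F_n(x))|^2+Kh(1+L^2).
\end{equation}

We use \eqref{eq:key} twice. First, it gives $1+\sup|\nabla v_n|^2\le(1+Kh)(1+L^2)$, so $|\nabla v_n|\le K$ for all $n$. Second, take $x=\cX_n$ and multiply by $A_n=\max_{k\le n}\jb{\cX_k}^2$. As $A_n$ is adapted and increasing,
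\[
\tfrac12\EE[A_nq_n(\cX_n)^2]\le\EE\big[A_{n+1}|\nabla v_{n+1}(\cX_{n+1})|^2-A_n|\nabla v_n(\cX_n)|^2\big]+Kh\,\EE A_N .
\]
The differences telescope, and \eqref{eq:basic} yields
\begin{equation}\label{eq:sumq}
\sum_{n<N}\EE\big[\jb{\cX_n}^2q_n(\cX_n)^2\big]\le K .
\end{equation}

We also need the size of one time increment. From $\|F(x)-x\|\le K\sqrt h\jb x$ we get $\|\xi-v_{n+1}(x)\|\le K\sqrt h\jb x$, hence $|\EE[\xi\Gamma]|\le Kh\jb x$ and $|v_n-\EE\xi|\le Kh(\jb x+|\EE\xi|)$. Since $\EE\jb{F(x)}^2\le(1+Kh)\jb x^2$, the numbers $C_n=\sup_x|v_n(x)|/\jb x$ satisfy $C_n\le(1+Kh)C_{n+1}+Kh$. So $C_n\le K$, and
\begin{equation}\label{eq:time}
|v_n(x)-\EE\xi(x)|\le Kh\jb x,\qquad|v_n(x)-v_{n+1}(x)|\le K\sqrt h\,\jb x .
\end{equation}

\medskip
{\bf Step 3:} Polynomial interpolation in $t$ gives $v\in\cV$ with $v(t_n,\cdot)=v_n$. Given $\mathcal F_{t_n}$, with $\cX_n=x$, its residual $R_n$ is distributed as
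\[
r=\xi-v_n(x)+hf(t_n,x,v_n(x),\zeta)-(\sigma^\top\nabla v_n)\cdot\Delta W_n-\int_E\hat v\,d\tilde\mu_n .
\]
Here $\zeta=(\sigma^\top\nabla v_n,\int_E\hat v\,\delta\,d\lambda)$, and all coefficients are evaluated at $(t_n,x)$. We compute
\begin{align*}
\nabla_Wr&=\sigma^\top(P-\nabla v_n(x)),\\
D_er&=\big[v_{n+1}(F(x)+\beta)-v_n(x+\beta)\big]-\big[v_{n+1}(F(x))-v_n(x)\big].
\end{align*}
By \eqref{eq:grad}, $\|\nabla_Wr\|^2\le K\jb x^2(q_n^2+h)$. By \eqref{eq:time} and the boundedness of $\beta$, each bracket in $D_er$ has norm at most $K\sqrt h\jb x$. Pairing the four terms the other way gives $|D_er|\le K|e|$. Lemma \ref{lem:poincare} now shows that
\begin{equation}\label{eq:var}
\Var r\le Kh\jb x^2\big(q_n(x)^2+\rho(h)\big).
\end{equation}
For the mean, the definition of $w$ gives
\[
\EE r=w-v_n+h\big(f(t_n,x,v_n,\zeta)-f(t_n,x,\EE\xi,h^{-1}\EE[\xi\Gamma])\big).
\]
By the It\^o isometry, $\EE[\xi\Gamma]-h\zeta=\EE[r\Gamma]$, whose squared length is at most $Kh\Var r$. With \eqref{eq:grad} and \eqref{eq:time}, we obtain
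\begin{equation}\label{eq:mean}
|\EE r|^2\le Kh^4\jb x^2+Kh\Var r .
\end{equation}

\medskip
{\bf Step 4:} Put $x=\cX_n$ in \eqref{eq:var} and \eqref{eq:mean}, take expectations, and sum using \eqref{eq:sumq}. This gives
\begin{equation}\label{eq:sum}
\sum_{n<N}\|R_n-\EE_nR_n\|^2+N\sum_{n<N}\|\EE_nR_n\|^2+\|R_N\|^2\le K\rho(h).
\end{equation}
The variables $R_n-\EE_nR_n$ are orthogonal, so $\cM(v)$ is at most three times the left side. The loss $\cM$ is continuous for the seminorm of Lemma \ref{lem:uat}. Hence some network has loss at most $K\rho(h)$; let $m_0(N)$ be its width. For $m\ge m_0(N)$ we get $\cM(\theta^*)\le K\rho(h)$, and \eqref{eq:equiv} gives \eqref{eq:rate}.
\end{proof}

Three remarks place the proof in context.

\begin{remark}
Step 1 is not new. It is a direct derivation of the a posteriori estimate of \cite{BS}, with the accumulated residual subtracted as in \cite{RSZ,FG}. The recursion in Step 2 is an explicit form of the backward Euler scheme of \cite{BE}. Inequality \eqref{eq:key} is a discrete analogue of Bernstein's gradient estimate, and its telescoping plays the role of the martingale argument in \cite{Zhang}. What shortens the analysis is the combination of \eqref{eq:key} with the Poincar\'e inequality. It controls the time discretization and the differentiation of the network together, using only first derivatives.
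\end{remark}

\begin{remark}
Since $\cZ_n$ and $\cI_n$ define adapted step processes, \eqref{eq:rate} implies $\epsilon^Z+\epsilon^I\le K\rho(h)$. For finite $\lambda$ this is the regularity estimate quoted in \cite{YW}. We do not need the invertibility condition on the jump coefficient under which \cite{BE} obtains this rate for Lipschitz data.
\end{remark}

\begin{remark}
By \eqref{eq:sum}, estimate \eqref{eq:rate} also holds if $\cM$ is replaced by the one-step loss $\sum_{n\le N}\|R_n\|^2+N\sum_{n<N}\|\EE_nR_n\|^2$, which is at least $\cM/3$. Without jumps this is $\cJ$ plus a penalty on the conditional means.
\end{remark}

\section{Counterexamples}\label{sec:examples}

In all three examples $T=1$, $x_0=0$, $b=0$, $f=0$, $\delta\equiv1$ and $\lambda$ is finite. They satisfy the assumptions of \cite{YW} as well as ours.

In the first two, the Euler scheme is exact and the solution $u$ belongs to $\cV$ after a cut-off in $t$ outside $[0,1]$. So $\epsilon^\cY=0$ by Lemma \ref{lem:uat}. Moreover $Y,Z,I$ are Lipschitz functions of $(t,X_t)$, so $\epsilon^Y+\epsilon^Z+\epsilon^I\le Kh$. \emph{In these two examples the right side of \eqref{eq:claim} is therefore $O(h)$.}

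\subsection{A one-dimensional equation with jumps}\label{sec:ex1}
Take $d=l=1$, $\sigma=1$, $g=\cos$ and $\beta=\pi\operatorname{sgn}(e)(1\wedge|e|)$. Let $\lambda$ put mass $\frac12$ at each of $\pm1$. Then $u(t,x)=e^{-5(1-t)/2}\cos x$ and $I_t=-2Y_t$.

\begin{proposition}
For every $N$ and every network, $\EE|I_0-\widetilde\cI_0|^2\ge4e^{-6}$. Hence \eqref{eq:claim} is false.
\end{proposition}

\begin{proof}
Since $\int_E\beta\,d\lambda=0$, we have $\widetilde\cI_0=0$ whenever the first step contains no jump. This event has probability $e^{-h}\ge e^{-1}$, and $I_0=-2e^{-5/2}$.
\end{proof}

This contradicts the $O(h^2)$ bound for the non-local term in Step 4 of the proof in \cite{YW}. The Taylor expansion also affects the solution itself. On the event that $[0,1]$ contains no jump,
\[
\sum_{n<N}\widetilde R_n+R_N=\cos W_1-\cY_0-\sum_{n<N}\partial_xv(t_n,W_{t_n})\Delta W_n .
\]
This event is independent of $W$, so the left side has mean square at least $e^{-1}|e^{-1/2}-\cY_0|^2$. Small accumulated Taylor residuals thus force $\cY_0$ towards $e^{-1/2}$, whereas $Y_0=e^{-5/2}$.

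\subsection{The one-dimensional heat equation}\label{sec:ex2}
Keep the same data but set $\beta=0$. Then $X=W$, $u(t,x)=e^{-(1-t)/2}\cos x$ and $\widetilde R_n=R_n$. Let $\cJ_*$ be the infimum of $\cJ$ over all networks. By Lemma \ref{lem:uat} it is also the infimum over $\cV$.

The next result turns the bias found in \cite{PT,ZL} into a lower bound on the error of the minimizers, with no control on their derivatives. As in \cite{ZL}, we use a variation that vanishes at the terminal time.

\begin{proposition}
If $N\ge2$ and $v\in\cV$ satisfies $\cJ(v)\le\cJ_*+10^{-4}h$, then
\[
\max_n\|Y_{t_n}-\cY_n\|\ge\tfrac1{200}.
\]
In particular, for each $N\ge2$ this holds for every minimizer of $\cJ$ over networks of sufficiently large width. So \eqref{eq:claim} and the asserted convergence fail even for the $Y$ component alone.
\end{proposition}

\begin{proof}
Let $\varphi(t,x)=t(1-t)(x^2-t)$, $c_n=t_n(1-t_n)$, $H_n=W_{t_n}^2-t_n$ and $Q_n=(\Delta W_n)^2-h$. For $n<N$ the residual $R_n(v)$ is linear in $v$, and
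\[
R_n(\varphi)=(c_{n+1}-c_n)H_{n+1}+c_nQ_n .
\]
We have $|c_{n+1}-c_n|\le h$, $0\le c_n\le\frac14$, $\|H_n\|=\sqrt2\,t_n$ and $\|Q_n\|=\sqrt2\,h$. Hence $\sum_{n<N}\|R_n(\varphi)\|^2\le4h$. Put $\Lambda(v)=\sum_{n<N}\EE[R_n(v)R_n(\varphi)]$. As $\varphi(1,\cdot)=0$, for all real $\tau$,
\[
\cJ_*\le\cJ(v+\tau\varphi)\le\cJ(v)+2\tau\Lambda(v)+4h\tau^2 .
\]
Minimizing in $\tau$ and using the hypothesis gives $|\Lambda(v)|\le h/50$.

Next we compute $\Lambda$ on all of $\cV$. Let $a_n=\EE[W_{t_n}\cZ_n]$, so that $a_0=0$. Gaussian integration by parts gives $\EE[\cY_nH_n]=t_na_n$, and thus $|a_n|\le\sqrt2\,\|\cY_n\|$. From $H_{n+1}=H_n+2W_{t_n}\Delta W_n+Q_n$ and $\EE[Q_n|W_{t_{n+1}}]=(h/t_{n+1})^2H_{n+1}$, we find
\[
\Lambda=\sum_{n<N}\Big[(c_{n+1}-c_n)(t_{n+1}a_{n+1}-t_na_n)-2h(c_{n+1}-c_n)a_n+\frac{h^2c_n}{t_{n+1}}a_{n+1}\Big].
\]
By summation by parts, the first of these three sums equals $(c_N-c_{N-1})a_N+2h^2\sum_{n<N}t_na_n$. The three sums are therefore bounded by $2h$, $2h$ and $h$ times $\max_n|a_n|$. Applied to $v-u$, this gives
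\[
|\Lambda(v)-\Lambda(u)|\le8h\max_n\|Y_{t_n}-\cY_n\| .
\]
For $u$ itself $a_n=-e^{-1/2}t_n$, so
\[
|\Lambda(u)|=e^{-1/2}h^2\sum_{n<N}c_{n+1}=\tfrac16e^{-1/2}h(1-h^2)\ge\tfrac h{14}.
\]
The claim follows from $\frac18(\frac1{14}-\frac1{50})>\frac1{200}$.
\end{proof}

The corresponding gap in \cite{YW} is in Step 3 of the proof, where the terms called $\mathcal L_n^{(2)}$ are treated as independent of $\theta$. They come from the martingale representation of $\cY_{n+1}$, which depends on $\theta$. In the backward schemes of \cite{HPW} the next layer is frozen and the argument is valid; this distinction is also drawn in \cite{ZL}.

\subsection{A two-dimensional diffusion equation}\label{sec:ex3}
The last example explains the time integral in $\cE$. Take $d=2$, $\beta=0$, $\sigma=\operatorname{diag}(1,x_1)$ and $g(x)=\max(x_2,0)$. Then $X^1=W^1$, $X^2=\int W^1dW^2$ and $u(t,x)=\EE[g(X_1)|X_t=x]$. As in \cite{YW}, the values of $Z$ at grid times are $Z_t=(\sigma^\top\nabla u)(t,X_t)$.

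\begin{proposition}
There is $c>0$ such that, for all large $N$ and every measurable $\psi$,
\[
\EE|Z_{t_{N-1}}-\psi(\cX_{N-1})|^2\ge c\sqrt h .
\]
So no choice of loss or network gives $\max_n\EE|Z_{t_n}-\cZ_n|^2=O(h)$.
\end{proposition}

\begin{proof}
Let $t=1-h$ and let $\Phi$ be the standard normal distribution function. The second component of $Z_t$ is $W^1_t\,\partial_{x_2}u(t,W^1_t,X^2_t)$, and
\[
\partial_{x_2}u(t,a,\sqrt h\,y)=\EE\,\Phi(y/\Sigma),\qquad\Sigma^2=\frac1h\int_0^h(a+W^1_s)^2ds .
\]
As $h\to0$, this converges to $\Phi(y/a)$ uniformly in $a\in[1,2]$ and $y\in\R$.

Let $\mathcal G$ be generated by $W^1$ and the increments $\Delta W^2_k$, so that $\cX_{N-1}$ is $\mathcal G$-measurable. Let $\bar W_k$ be the average of $W^1$ over $[t_k,t_{k+1}]$. Given $\mathcal G$, the variable $X^2_t$ is Gaussian with mean and variance
\[
M=\sum_{k<N-1}\bar W_k\Delta W^2_k,\qquad V=\sum_{k<N-1}\int_{t_k}^{t_{k+1}}(W^1_s-\bar W_k)^2ds .
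\]
By scaling and the law of large numbers, $V/h\to1/6$ in probability. So for a large fixed $C$, the event
\[
\Big\{1\le W^1_t\le2,\quad\tfrac17\le V/h\le1,\quad\int_0^1|W^1_s|^2ds\le C\Big\}
\]
has probability bounded below for large $N$. Given $W^1$, the variable $M$ is centered Gaussian with variance at most $\int_0^1|W^1_s|^2ds$. Hence the part of this event on which $|M|\le\sqrt h$ has probability at least a constant times $\sqrt h$.

On that part, $(W^1_t,M/\sqrt h,V/h)$ lies in the compact set $[1,2]\times[-1,1]\times[\frac17,1]$. Since $\Phi$ is strictly increasing, the uniform convergence above bounds the $\mathcal G$-conditional variance of the second component of $Z_t$ below by a positive constant there. Taking expectations proves the claim.
\end{proof}

\section{Concluding remarks}

The consistency theorem of \cite{YW} fails for two independent reasons: the treatment of the non-local term and the bias of the one-step loss. With exact compensation and accumulated residuals, a single network is consistent under Lipschitz assumptions, with squared error $O(\Delta t)$ for finite jump activity. The rate comes from one gradient inequality, \eqref{eq:key}, and the Poincar\'e inequality. We have not estimated the required width $m_0(N)$, the sampling and quadrature errors, or the cost of optimization.

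\begin{thebibliography}{99}

\bibitem{BBP} G. Barles, R. Buckdahn, and E. Pardoux, \emph{Backward stochastic differential equations and integral-partial differential equations}, Stochastics Stochastics Rep. \textbf{60} (1997), 57--83.

\bibitem{BS} C. Bender and J. Steiner, \emph{A posteriori estimates for backward SDEs}, SIAM/ASA J. Uncertain. Quantif. \textbf{1} (2013), 139--163.

\bibitem{BE} B. Bouchard and R. Elie, \emph{Discrete-time approximation of decoupled forward-backward SDE with jumps}, Stochastic Process. Appl. \textbf{118} (2008), 53--75.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{Castro} J. Castro, \emph{Deep learning schemes for parabolic nonlocal integro-differential equations}, Partial Differ. Equ. Appl. \textbf{3} (2022).

\bibitem{EHJ} W. E, J. Han, and A. Jentzen, \emph{Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations}, Commun. Math. Stat. \textbf{5} (2017), 349--380.

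\bibitem{FG} C. Feng and C. Garry, \emph{A posteriori error estimates for fully coupled McKean--Vlasov FBSDEs with jumps}, arXiv:2611.17087 (2026).

\bibitem{GOP} A. Gnoatto, K. Oberpriller, and A. Picarelli, \emph{Convergence of a Deep BSDE solver with jumps}, arXiv:2501.09727 (2025).

\bibitem{Hornik} K. Hornik, \emph{Approximation capabilities of multilayer feedforward networks}, Neural Networks \textbf{4} (1991), 251--257.

\bibitem{HPW} C. Hur\'e, H. Pham, and X. Warin, \emph{Deep backward schemes for high-dimensional nonlinear PDEs}, Math. Comp. \textbf{89} (2020), 1547--1579.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson process}, Cambridge University Press, 2017.

\bibitem{PT} S. Park and S. Tu, \emph{Integration matters for learning PDEs with backward SDEs}, arXiv:2505.01078 (2025).

\bibitem{Raissi} M. Raissi, \emph{Forward-backward stochastic neural networks: deep learning of high-dimensional partial differential equations}, arXiv:1804.07010 (2018).

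\bibitem{RSZ} C. Reisinger, W. Stockinger, and Y. Zhang, \emph{A posteriori error estimates for fully coupled McKean--Vlasov forward-backward SDEs}, arXiv:2007.07731 (2020).

\bibitem{YW} Z. Ye and W. Wang, \emph{FBSJNN: A theoretically interpretable and efficiently deep learning method for solving partial integro-differential equations}, arXiv:2412.11010 (2024).

\bibitem{Zhang} J. Zhang, \emph{A numerical scheme for BSDEs}, Ann. Appl. Probab. \textbf{14} (2004), 459--488.

\bibitem{ZC} W. Zhang and W. Cai, \emph{FBSDE based neural network algorithms for high-dimensional quasilinear parabolic PDEs}, arXiv:2012.07924 (2020).

\bibitem{ZL} Z. Zhao and J. Long, \emph{Deep stochastic residual methods for fully nonlinear parabolic equations}, arXiv:2607.16730 (2026).

\end{thebibliography}

\end{document}
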